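# Ericson Fluctuations without an Ensemble: Exact Results for Chaotic Scattering on Hyperbolic Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many resonances overlap, scattering amplitudes are expected to be Gaussian random functions of the energy. The usual derivations insert the randomness by hand. We treat a deterministic Hamiltonian, the Laplacian on a convex co-compact hyperbolic surface. For every such surface of negative Euler characteristic, every incoming direction and almost every outgoing direction, we determine the high-energy statistics of the fluctuating amplitude along the energy axis. The limit is explicit and never Gaussian, although the ratio of Weisskopf width to level spacing diverges. Ericson's Gaussian process, with the Weisskopf width, emerges when the openings shrink at comparable rates while the cavity keeps its topology and a spectral gap. If the outgoing direction is sampled as well, the two limits may be taken together, provided that the dwell time is small compared with the Ehrenfest time. The proofs rest on a mean-square estimate for the truncated sum over trajectories, valid for any dimension of the trapped set.

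*Introduction* — Ericson [1] and Brink and Stephen [2] predicted how cross sections fluctuate once resonances overlap strongly. The amplitude should be a complex Gaussian process in the energy, and the cross section should be exponentially distributed with a Lorentzian autocorrelation. This has been seen in systems ranging from nuclei to microwave cavities [3].

There are two standard explanations. The Heidelberg approach replaces the Hamiltonian by a random matrix [4,5]. Within it, Köhnes, Che, Dietz and Guhr [6] obtained the Gaussian distribution and its corrections, and Köhnes and Guhr [7] treated the time-reversal invariant classes. The semiclassical approach of Blümel and Smilansky [8] traces the fluctuations to classical chaos. It uses a trajectory sum that, for small openings, does not converge absolutely, and it discards the interference terms.

An experiment, however, probes a single Hamiltonian. We know of no chaotic Hamiltonian flow for which Ericson's law has been proved without random input. We give such a proof for free motion on open surfaces of constant negative curvature, a type of model that goes back to Gutzwiller [9].

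The closest rigorous results concern wave functions. Guillarmou and Naud [10] and Ingremeau [11] described scattering states when the trajectory sum converges absolutely, which excludes nearly closed cavities. Dyatlov and Guillarmou [12] obtained their mean phase-space densities without this condition by averaging over unit energy windows, a device that we also use. Ingremeau and Rivera [13] derived Gaussian fields for generic, time-evolved Lagrangian states on closed manifolds, in an iterated limit. The passage from rationally independent frequencies to independent phases, used there and below, is classical [14].

*Scattering process* — Let $X$ be a connected, oriented, convex co-compact hyperbolic surface of negative Euler characteristic. It consists of a compact cavity $X_0$ of area $\mathcal A$ and finitely many funnels. Funnel $c$ is attached along a closed geodesic, its *neck*, of length $\ell_c$. Its metric is
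$$dr^2+\cosh^2 r\,dx^2,\qquad r\ge0,\quad x\in B_c=\mathbb R/\ell_c\mathbb Z .$$
We put $\ell=\sum_c\ell_c$. The points of $B=\bigsqcup_cB_c$ are the asymptotic directions.

A *trajectory* $\gamma$ is a geodesic that comes from $y\in B_b$, passes through the cavity and leaves towards $x\in B_a$. Its length $L_\gamma$ is the distance along $\gamma$ between radii $r'$ and $r$, minus $r+r'$, in the limit $r,r'\to\infty$. We define
$$\Phi(s;x,y)=\sum_\gamma e^{-sL_\gamma}.\tag{1}$$
The Hamiltonian is $-\Delta$, its resolvent is $G(s)=(-\Delta-s(1-s))^{-1}$, and the energy $\frac14+t^2$ corresponds to $s=\frac12-it$. We use three known facts.

**(K1)** [15] The series (1) converges for $\operatorname{Re}s>\delta$ and diverges at $s=\delta$. Here $\delta\in(0,1)$ is the dimension of the limit set.

**(K2)** [16] The resolvent continues meromorphically. For $\operatorname{Re}s>\delta$ its kernel is the image sum of the free Green function. At large distance $d$ the latter behaves as $g(s)e^{-sd}$, where $g(s)=\Gamma_E(s)/(2\sqrt\pi\,\Gamma_E(s+\frac12))$ and $\Gamma_E$ is Euler's function. The scattering matrix $S(s)$ is the boundary value of $(2s-1)4^{-s}e^{s(r+r')}G(s)$. It is unitary on $L^2(B)$ for real $t\neq0$. The same holds for the cylinder formed by two equal funnels.

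**(K3)** [17] There is $\eta>0$ such that, for each $\chi\in C_0^\infty(X)$, the norm of $\chi G(s)\chi$ is polynomially bounded for large $|s|$ in the strip $\frac12-\eta\le\operatorname{Re}s\le1$. We take $\eta<\frac14$.

Separating the geodesics that never enter the cavity gives (Appendix A)
$$S(s)=\alpha(s)\big(\Phi_0(s)+\Phi(s)\big),\qquad \alpha(s)=(2s-1)4^{-s}g(s).\tag{2}$$
The direct part $\Phi_0$ acts within each $B_c$. Its kernel is $\sum_j|\sinh\frac{x-y+j\ell_c}2|^{-2s}$, continued analytically from $0<\operatorname{Re}s<\frac12$. Our object is the fluctuating amplitude
$$f(t)=\Phi(\tfrac12-it;x,y),$$
defined by meromorphic continuation. For $a\ne b$ it is the full amplitude, up to the kinematic factor $\alpha$.

*Ericson regime and Weisskopf estimate* — The partial wave $e^{2\pi imx/\ell_c}$ can pass its neck if $2\pi|m|<t\ell_c$. The transmission coefficients thus add up to about $t\ell/\pi$. By Weyl's law the mean level spacing in $t$ is $D=2\pi/(\mathcal At)$. The Weisskopf estimate then gives
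$$\Xi=\frac\Gamma D=\frac{t\ell}{2\pi^2},\qquad \Gamma=\frac{\ell}{\pi\mathcal A},\tag{3}$$
which we take as definitions. The classical mean dwell time is $1/\Gamma$, and the Ehrenfest time is $\log t$. We ask what the law of $f$ is when $\Xi\to\infty$ on a fixed surface, and when this law becomes Ericson's.

*Trajectories and starting point* — Fix $y\in B_b$. Appendix A shows that the trajectories ending in funnel $a$ carry positions $p_\gamma\in\mathbb R$ and weights $w_\gamma>0$, independent of $x$, with
$$e^{-L_\gamma(x)}=\frac{w_\gamma}{\cosh^2\frac{x-p_\gamma}2}.\tag{4}$$
The family of pairs $(p_\gamma,w_\gamma)$ is invariant under the shift $p\mapsto p+\ell_a$. We write $\sum'$ for the sum over all $a$ and all trajectories modulo this shift. The appendix also proves:

**(P1)** $\sum' w_\gamma=1$.

**(P2)** For each $a$, the intervals $|p-p_\gamma|<\theta w_\gamma$ are disjoint, where $\theta=1-e^{-\ell_b/2}$.

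**(P3)** For $\operatorname{Re}s>0$, $\Phi$ is meromorphic and smooth in $x,y$. It and its derivatives are polynomially bounded for large $|s|$ in the strip of (K3). Its poles in $\operatorname{Re}s\ge\frac12$ are simple and satisfy $s(1-s)\in\{\lambda_0,\dots,\lambda_{n_0}\}$. Here $\lambda_0=\frac14$, the other $\lambda_j$ lie in $(0,\frac14)$, and $n_0\le\mathcal A/\pi$.

Let $\Phi_W$ and $f_W$ be the sums restricted to $w_\gamma\ge W$. They converge absolutely for $\operatorname{Re}s>0$. The norm $\|\cdot\|$ is that of $L^2(B,dx)$ at fixed $y$.

*Derivation of the trajectory sum* — For $\delta\ge\frac12$ the series (1) does not converge absolutely at physical energies. Even so, the families of trajectories whose minimal length is below the Ehrenfest time give the amplitude.

**Theorem 1.** *Let $\max(\delta,\frac12)<\nu<1$. There is $C=C(X,\nu)$ such that, for every $y$ and every $t\ge1$,*
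$$\|f(t)-f_{1/t}(t)\|^2\le C\,t^{\nu-1}.$$

Appendix B deduces this from an averaged estimate, in which we keep track of the dependence on the surface. For $0<W\le1$ put
$$\Sigma={\sum}'w_\gamma^\nu,\qquad \Lambda=\frac1\theta\Big(\log\frac2{\theta W}+\frac1{1-\nu}\Big).$$

**Proposition.** *For $\nu$ as above and $T\ge T_0(\mathcal A)$, with an absolute constant $C$,*
$$\int_{T-1}^{T+2}\|f(t)-f_W(t)\|^2dt\le C\,\Sigma\Big(W^{1-\nu}+\frac{\Lambda W^{-\nu}}T\Big).\tag{5}$$

*Proof.* Unitarity fixes the total flux. We show that the short trajectories use up nearly all of it, so that little is left for the remainder.

Taking the ratio of the two hyperbolic functions as integration variable, we find
$$K_s(q):=\int_{\mathbb R}\cosh^{2s-2}\tfrac x2\,\cosh^{-2s}\tfrac{x-q}2\,dx=\frac{4\sinh((s-\frac12)q)}{(2s-1)\sinh\frac q2},\tag{6}$$
$$\int_{\mathbb R}|\sinh\tfrac x2|^{2s-2}\cosh^{-2s}\tfrac{x-q}2\,dx=\frac{4\cosh((s-\frac12)q)}{(2s-1)\cosh\frac q2},\tag{7}$$
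the second for $\operatorname{Re}s>\frac12$. Thus $K_s(0)=4$, and for $\frac12\le\operatorname{Re}s\le\nu$,
$$|K_s(q)|\le\frac{8\kappa(q)}{|2s-1|},\qquad \kappa(q)=(1+|q|^{-1})e^{-(1-\nu)|q|}.$$

For any trajectory $\gamma'$, summing over those that end in the same funnel,
$$\sum_{\gamma\ne\gamma',\ w_\gamma\ge W}w_\gamma\,\kappa(p_\gamma-p_{\gamma'})\le\frac4\theta\int_{\theta W/2}^\infty\kappa(q)\,dq\le C\Lambda.\tag{8}$$
To see this, attach to $p_\gamma$ the segment of length $\theta w_\gamma/2$ that points towards $p_{\gamma'}$. By (P2) these segments are disjoint and at least $\theta W/2$ away from $p_{\gamma'}$, and $\kappa$ decreases with distance. Likewise $\sum_{j\neq0}\kappa(j\ell_b)\le C\Lambda$.

We average with the weight
$$h(s)=e^{(s-1/2+iT)^2}\prod_{j=0}^{n_0}\frac{s(1-s)-\lambda_j}{s(1-s)+1}.$$
It is holomorphic in $\frac12\le\operatorname{Re}s\le\nu$, where each fraction has modulus at most one. It vanishes at the poles of $\Phi$, and to second order at $s=\frac12$. On $\operatorname{Re}s=\frac12$ it is nonnegative, and it is at least $e^{-4}/2$ for $t\in[T-1,T+2]$ if $T\ge T_0(\mathcal A)$. The integral $H=\int h\,dt\le\sqrt\pi$ is the same on all vertical lines of the strip. On each of them,
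$$\int\frac{|h(s)|}{|2s-1|}\,dt\le\frac CT.\tag{9}$$
We now average the three terms of $\|f-f_W\|^2$.

*The truncated sum.* There are at most $\Sigma W^{-\nu}$ shift classes with $w_\gamma\ge W$. We unfold the $x$ integral to $\mathbb R$ and use (6), (8) and $2\sqrt{ww'}\le w+w'$. This gives
$$\|f_W\|^2=4m_W+O\Big(\frac{\Sigma\Lambda W^{-\nu}}{|2s-1|}\Big),\qquad m_W={\sum_{w_\gamma\ge W}}'w_\gamma.\tag{10}$$
The corresponding formula holds for every shift-invariant part of $f_W$.

*The mixed term.* For real $t$, the inner product of $f_W$ and $f$ is $\int_B\Phi_W(1-s)\Phi(s)\,dx$. By (P3) we may move its integral against $h$ to the line $\operatorname{Re}s=\nu$. There both series converge absolutely, and the product integrates to
$$\sum w_\gamma^{1-s}w_{\gamma'}^sK_s(p_\gamma-p_{\gamma'}).$$
The sum runs over pairs ending in the same funnel, with $w_\gamma\ge W$, modulo simultaneous shifts. The diagonal contributes $4m_W$. Since $w_\gamma^{1-\nu}\le w_\gamma W^{-\nu}$, Eq. (8) bounds the rest by the error term of (10).

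*The full amplitude.* The cylinder with neck $\ell_b$ has reflection block $\alpha\Phi_0$ and transmission block $\alpha\Psi$, where $\Psi$ has kernel $\sum_j\cosh^{-2s}\frac{x-y+j\ell_b}2$. Subtracting its unitarity relation from that of $X$ gives, in the block belonging to $B_b$,
$$\Phi^\dagger\Phi=\Psi^\dagger\Psi-\Phi_0^\dagger\Phi-\Phi^\dagger\Phi_0 .$$
All four terms have smooth kernels. Evaluating them at $(y,y)$, we get
$$\|f\|^2=\sum_jK_s(j\ell_b)-2\operatorname{Re}I(s),\qquad I(s)=\int_{\mathbb R}|\sinh\tfrac{x-y}2|^{2s-2}\Phi(s;x,y)\,dx.$$
The sum over $j$ is $4+O(\Lambda/|2s-1|)$.

The integral $I$ is understood by continuation from $\operatorname{Re}s>\frac12$. Subtracting its leading singularity at $x=y$ shows that it is polynomially bounded at large $|s|$ in our strip and gains only one further simple pole, at $s=\frac12$. Hence $hI$ is holomorphic, and we again move the contour to $\operatorname{Re}s=\nu$. There (7) gives
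$$|I(s)|\le\frac8{|2s-1|}\sum_\gamma w_\gamma^\nu e^{-(1-\nu)|p_\gamma-y|}\le\frac{C\Sigma\Lambda}{|2s-1|}.$$

Collecting the three terms and using (9), we obtain
$$\int h\,\|f-f_W\|^2dt=4H(1-m_W)+O(\Sigma\Lambda W^{-\nu}/T).$$
By (P1), $1-m_W\le\Sigma W^{1-\nu}$. ∎

*Distribution at fixed geometry* — Let the $\zeta_\gamma$ be independent and uniform on the unit circle. Since $\Phi(1)<\infty$, the series
$$Z(\varepsilon)=\sum_\gamma e^{-L_\gamma/2+i\varepsilon L_\gamma}\zeta_\gamma\tag{11}$$
converges in mean square.

**Theorem 2.** *Fix $X$ and $y$. For almost every $x$, the following holds for all real $\varepsilon_1,\dots,\varepsilon_m$. If $t$ is uniform in $[T,2T]$, then, as $T\to\infty$,*
$$\big(f(t+\varepsilon_j)\big)_{j\le m}\longrightarrow\big(Z(\varepsilon_j)\big)_{j\le m}$$
*in distribution and with second moments. The convergence in distribution also holds along fixed $t\to\infty$, if on both sides $x$ is uniform in $B_a$.*

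The proof is in Appendix B. The first statement describes what an experiment records: one system, one pair of directions and a scan in energy. In particular, the energy average of $f(t+\varepsilon)f^*(t)$ tends to $\Phi(1-i\varepsilon)$. Here the diagonal approximation of Ref. [8] is therefore exact in the limit.

*Relation to the cross-section distribution* — The law of $Z$ is rotation invariant. Its real and imaginary parts have the characteristic function
$$R(k)=\prod_\gamma J_0\big(ke^{-L_\gamma/2}\big)=\exp\Big(-\frac{\Phi(1)}4k^2-\frac{\Phi(2)}{64}k^4+O(k^6)\Big).\tag{12}$$
This determines the distribution of the limiting cross section $\sigma=|Z|^2$. Pairing the phases in (11) gives
$$\langle\sigma(\varepsilon)\sigma(0)\rangle-\langle\sigma\rangle^2=|\Phi(1-i\varepsilon)|^2-\Phi(2),\qquad \frac{\operatorname{var}\sigma}{\langle\sigma\rangle^2}=1-\frac{\Phi(2)}{\Phi(1)^2}.\tag{13}$$
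A rotation invariant Gaussian amplitude would make the last ratio equal to one. Hence **the limit law on a fixed surface is never Gaussian**, although $\Xi\to\infty$.

Equation (13) refers to the limit law. We do not claim that energy averages of $|f|^4$ converge.

*Derivation of the Gaussian* — A *narrow-neck family* is a sequence of surfaces of fixed topology with $\ell\to0$, such that for some $c_0>0$:

- $\ell_c\ge c_0\ell$ for every neck;
- the first nonzero Neumann eigenvalue of $X_0$ is at least $c_0$.

The second condition excludes internal bottlenecks. It holds automatically, for small $\ell$, for the sphere with three funnels and the torus with one funnel. In these cases the double of $X_0$ has genus two, so it has at most two eigenvalues in $[0,\frac14]$ [18]. They are zero and the lowest Dirichlet eigenvalue of $X_0$, which is $O(\ell)$.

Let $Y$ be Ericson's process, the centered complex Gaussian process with
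$$\langle Y(\varepsilon)Y^*(\varepsilon')\rangle=\frac1{1-i(\varepsilon-\varepsilon')},\qquad\langle Y(\varepsilon)Y(\varepsilon')\rangle=0.$$
The variable $|Y|^2$ is exponentially distributed, with autocovariance $1/(1+\varepsilon^2)$.

**Theorem 3.** *Consider a narrow-neck family, with any choice of incoming direction $y$ and outgoing funnel $a$ on each surface.*

*(i) For any choice of $x$, the process $\frac12\sqrt\ell\,Z(\Gamma\varepsilon)$ converges to $Y(\varepsilon)$.*

*(ii) Let $T$ depend on the surface, with $\Gamma\log T\to\infty$. Let $(x,t)$ be uniform in $B_a\times[T,T+1]$. Then $\frac12\sqrt\ell\,f(t+\Gamma\varepsilon)$ converges to $Y(\varepsilon)$.*

*Both limits hold for finite-dimensional distributions and second moments.*

*Proof of (i).* Appendix C shows that $\delta<1-\Gamma/2$ for small $\ell$, and that
$$\frac\ell4\,\Phi(1+z\Gamma;x,y)=\frac1{1+z}+O(\sqrt\ell),\tag{14}$$
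uniformly in $x$, $y$ and bounded real $z\ge-\frac12$.

By (4) and (P1) all $L_\gamma$ are nonnegative. The left side of (14) is thus the Laplace transform of a measure on $[0,\infty)$, with mass $\frac\ell4e^{-L_\gamma}$ at $\Gamma L_\gamma$. By the continuity theorem this measure converges weakly to $e^{-\tau}d\tau$. Hence $\frac\ell4\Phi(1-i\Gamma\varepsilon)\to1/(1-i\varepsilon)$, which is the covariance of $Y$.

The summands of $\frac12\sqrt\ell Z$ are independent, rotation invariant and bounded by $\frac12\sqrt\ell$. Lindeberg's theorem completes the proof. ∎

Part (ii) is proved in Appendix D. Its second moments also give the Hauser–Feshbach branching ratio: the energy average of the flux $\frac14\int_{B_a}|f|^2dx$ tends to $\ell_a/\ell$, whatever the entrance direction.

*Comparison with the Heidelberg approach* — In Ref. [6] the correction to the Gaussian has relative size $1/\Xi$. Its counterpart in (12) is $\Phi(2)/\Phi(1)^2$, the inverse of the effective number of trajectories. This quantity does not depend on the energy. In a narrow-neck family it is at most $1/\Phi(1)=O(\ell)$.

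There is no contradiction, because a random matrix has no short trajectories. For the direction-resolved amplitudes studied here, however, strong overlap alone does not produce the Gaussian. The flux must also be shared among many trajectories.

*Conclusion* — For open hyperbolic surfaces we obtained the high-energy statistics of the scattering amplitude from the wave equation, with no ensemble and no assumption on phases. At fixed geometry the law is (11). In narrow-neck families it turns into Ericson's process, with the width given by the Weisskopf estimate. Our arguments do not cover individual partial waves, or dwell times comparable to or longer than the Ehrenfest time.

## End Matter

*Appendix A: Geometry and analytic continuation* — Use the upper half-plane, with a lift of funnel $a$ filling the right quadrant. The direction $x$ is the boundary point $\xi=e^x$. Trajectories correspond to the lifts $\omega=-e^{p_\gamma}$ of $y$ on the negative axis.

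A point at large radius $r$ has height asymptotic to $2e^{-r}|d\xi/dx|$. The half-plane distance formula therefore gives
$$e^{-L_\gamma}=\frac{4\,|d\xi/dx|\,|d\omega/dy|}{(\xi-\omega)^2}.\tag{15}$$
This is (4), with $w_\gamma=|dp_\gamma/dy|$. The shift is the deck transformation $\xi\mapsto e^{\ell_a}\xi$.

For (P1), Eq. (4) gives $\int_B\Phi(1)dx=4\sum'w_\gamma$. We compute the same integral with the incoming funnel in the right quadrant and $\omega=1$, using the Möbius invariance of (15). The lifts of the outgoing directions cover the negative axis exactly once, apart from the limit set, which has measure zero by (K1). The result is $\int_{-\infty}^04(1-\xi)^{-2}d\xi=4$.

For (P2), Eq. (4) and the symmetry between the two ends give
$$|\partial_xL_\gamma|\le1,\qquad|\partial_yL_\gamma|\le1.\tag{16}$$
As $w_\gamma=\max_{x\in\mathbb R}e^{-L_\gamma}$, we have $|\partial_y\log w_\gamma|\le1$. When $y$ moves by less than $\ell_b/2$ in either direction, $p_\gamma$ thus sweeps out at least the interval in (P2). The swept intervals are distinct lifts of one embedded arc, so they are disjoint.

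For (P3), let $G_c$ be the resolvent of the cylinder containing funnel $c$. Let $\chi$ rise smoothly from 0 to 1 on $1\le r\le2$ in funnel $b$, and let $\tilde\chi$ do so on $3\le r\le4$ in funnel $a$. For $P'$ far out in funnel $b$,
$$G(\cdot,P')=\chi G_b(\cdot,P')+G[\Delta,\chi]G_b(\cdot,P').$$
Combining this with the analogous identity for $P$ far out in funnel $a$, we find
$$G(P,P')-\delta_{ab}G_b(P,P')=\int_X\big([\Delta,\tilde\chi]G_a(\cdot,P)\big)\,G\,[\Delta,\chi]G_b(\cdot,P').$$
Taking boundary values yields (2) and
$$\Phi(s;x,y)=g(s)\int_X\big([\Delta,\tilde\chi]E_{a,x}\big)\,G(s)\,[\Delta,\chi]E_{b,y},$$
$$E_{b,y}(r,v)=\sum_j\big(\cosh r\cosh(v-y+j\ell_b)-\sinh r\big)^{-s}.$$
The two commutator terms are compactly supported, holomorphic for $\operatorname{Re}s>0$ and smooth in $x,y$. All their derivatives are polynomially bounded on vertical strips. With (K2) and (K3) this proves the first two claims of (P3).

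Poles with $\operatorname{Re}s>\frac12$ are simple and come from eigenvalues below $\frac14$. A funnel with Neumann condition is half a cylinder and has no spectrum below $\frac14$. Neumann bracketing and Ref. [18], applied to the double of $X_0$, thus give $n_0\le\mathcal A/\pi$.

On $\operatorname{Re}s=\frac12$, the operator $\alpha\Phi=S-\alpha\Phi_0$ has norm at most two and hence no pole. The only zero of $\alpha$ on this line is the simple one at $s=\frac12$. This completes (P3).

*Appendix B: Proofs of Theorems 1 and 2* — Here $X$ is fixed, and $\Sigma$ is bounded uniformly in $y$ by (16). For $F=f-f_{1/T}$, Eq. (5) gives
$$\int_{T'-1}^{T'+2}\|F(t)\|^2dt\le CT^{\nu-1}\log T\qquad(T'\ge T).\tag{17}$$

By (P3), $F$ is holomorphic and bounded by a fixed power $T^A$ for $|\operatorname{Re}t-T|<2$, $|\operatorname{Im}t|<\eta$. Fix $\beta>0$. On $|t-T|\le T^{-\beta}$, the function $F$ differs by $O(T^{A-n\beta})$ from its Taylor polynomial $Q$ of degree $n-1$ at $T$. Equivalence of norms on polynomials gives
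$$\|F(T)\|^2=\|Q(T)\|^2\le C_nT^\beta\int_{|t-T|\le T^{-\beta}}\|Q\|^2dt\le C\big(T^{\nu-1+\beta}\log T+T^{2A-2n\beta}\big).$$
We may decrease $\nu$ slightly, choose $\beta$ small and then $n$ large. This proves Theorem 1.

For Theorem 2, let $T$ first run through the powers of two. By (17), the quantities $T^{-1}\int_T^{2T}|F|^2dt$ have summable integrals over $x$. They thus tend to zero for almost every $x$.

Now fix $W$. Majorizing the indicator of $[T,2T]$ by $e^{4-t^2/T^2}$, we get
$$\frac1T\int_T^{2T}|f_{1/T}-f_W|^2dt\le C\sum_{w_\gamma<W}e^{-L_\gamma}+C\!\!\sum_{\substack{\gamma\ne\gamma'\\ w_\gamma,w_{\gamma'}\ge1/T}}\!\!e^{-(L_\gamma+L_{\gamma'})/2}\,e^{-T^2(L_\gamma-L_{\gamma'})^2/4}.$$
With $q=p_{\gamma'}-p_\gamma$, Eq. (4) gives
$$\partial_x(L_\gamma-L_{\gamma'})=\frac{\sinh(q/2)}{\sqrt{w_\gamma w_{\gamma'}}}\,e^{-(L_\gamma+L_{\gamma'})/2}.$$
The integral of one off-diagonal term over $x\in\mathbb R$ is therefore at most $C\sqrt{w_\gamma w_{\gamma'}}\,\kappa(q)/T$. By (8), the integral of the double sum over $B$ is $O(T^{\nu-1}\log T)$, which is again summable.

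Any interval $[T,2T]$ is covered by two dyadic ones. Hence, for almost every $x$ and all $W=1,\frac12,\frac13,\dots$,
$$\limsup_{T\to\infty}\frac1T\int_T^{2T}|f-f_W|^2dt\le C\sum_{w_\gamma<W}e^{-L_\gamma}.$$
The right side vanishes as $W\to0$, and $f_W$ is a uniform limit of finite sums. It thus suffices to prove the first claim for finite sums.

Let $\phi=\sum n_\gamma L_\gamma$ be a nontrivial finite integer combination. Then
$$\phi'(x)=\sum_\gamma n_\gamma\frac{\xi-e^{p_\gamma}}{\xi+e^{p_\gamma}},\qquad\xi=e^x.\tag{18}$$
The poles in $\xi$ are distinct by (P2), so the analytic function $\phi$ is not constant. It follows that the $L_\gamma(x)$ are rationally independent for all but countably many $x$. The Kronecker–Weyl theorem now gives the first claim.

At fixed $t$, Theorem 1 and (10), applied to $f_{1/t}-f_W$, give
$$\limsup_{t\to\infty}\|f(t)-f_W(t)\|^2\le4(1-m_W).$$
So finite sums suffice again. Since $\phi$ is analytic and not constant, $\int_0^{\ell_a}\psi(x)e^{it\phi(x)}dx\to0$ for every continuous $\psi$. By Weyl's criterion, $x$ and the phases $tL_\gamma(x)$ become independent and uniform. This proves the second claim. ∎

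*Appendix C: The escape law* — We prove (14) by a flux balance of the kind used for small eigenvalues of degenerating surfaces [19]. Let $s=1+z\Gamma>\delta$, with $z\ge-\frac12$ real and bounded. Constants are uniform along the family. Define
$$\varphi(r)=\int_{\mathbb R}(\cosh r\cosh v-\sinh r)^{-s}dv,\qquad u(P)=\sum\varphi(r(P)).$$
The sum runs over the lifts of neck $b$, and $r(P)$ is the signed distance to the lift, positive on the funnel side. This is the Eisenstein series integrated over $y\in B_b$, so it converges for $s>\delta$. As a positive superposition of $s$th powers of Poisson kernels, it satisfies
$$\Delta u=s(s-1)u,\qquad|\nabla u|\le su .$$

By the collar lemma [20], the coordinates of funnel $c$ extend into the cavity up to $r=-d_c$, where $\sinh d_c=1/\sinh(\ell_c/2)$. The average $u_c(r)$ of $u$ over $x$ solves the radial equation, whose solutions are spanned by $\varphi(\pm r)$. Of these, only multiples of $\varphi(-r)$ decay like $e^{-sr}$.

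As $r\to\infty$, monotone convergence gives $e^{sr}(u-\delta_{bc}\varphi(r))\to\int_{B_b}\Phi(s)\,dy$. Consequently
$$u_c(r)=\delta_{bc}\varphi(r)+\beta_c\varphi(-r),\qquad \beta_c\int_{\mathbb R}\cosh^{-2s}\tfrac v2\,dv=\frac1{\ell_c}\int_{B_c}\!\int_{B_b}\Phi(s)\,dy\,dx.\tag{19}$$

At $s=1$ one has $\varphi(r)=4\arctan e^r$. Since $s-1=O(\ell)$, we have $\varphi(0)=\pi+O(\ell)$ and $\varphi'(0)=2+O(\ell)$. For $d_c-1\le r\le d_c$, where $e^{-r}$ is of order $\ell$,
$$\varphi(r)=2\pi+O(\ell\log\ell^{-1}),\qquad\varphi(-r)=O(\ell).$$

Let $\bar u$ be the mean of $u$ on $X_0$, and let $N=1+\bar u+\max_c\beta_c$. By (19) and the gradient bound, $u\le CN$ on the necks. Green's formula and the Neumann gap give
$$\int_{X_0}|\nabla u|^2=\int_{\partial X_0}u\,\partial_ru-s(s-1)\int_{X_0}u^2\le C\ell N^2+C\ell\int_{X_0}|\nabla u|^2 .$$
For small $\ell$, using the gap once more, we get $\int_{X_0}(u-\bar u)^2\le C\ell N^2$.

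The innermost unit length of each collar has area bounded below. It thus contains a circle with $|u_c-\bar u|\le C\sqrt\ell N$. Evaluating (19) there gives
$$2\pi\beta_c=\bar u+O(\sqrt\ell N),$$
and in particular $N\le C(1+\bar u)$.

Integrating $\Delta u$ over the cavity yields
$$s(s-1)\mathcal A\,\bar u=\varphi'(0)\Big(\ell_b-\sum_c\ell_c\beta_c\Big).$$
With $\Gamma=\ell/(\pi\mathcal A)$, this becomes
$$(1+z)\bar u=2\pi\ell_b/\ell+O\big(\sqrt\ell\,(1+\bar u)\big).$$
Since $1+z\ge\frac12$, the mean $\bar u$ is bounded, and $\beta_c=\ell_b/(\ell(1+z))+O(\sqrt\ell)$.

By (16), $\Phi(s)$ is constant on $B_c\times B_b$ up to a factor $1+O(\ell)$. Equation (19) and $\ell_b\ge c_0\ell$ now give (14) whenever $s>\delta$.

If $\delta\ge1-\Gamma/2$, this estimate would keep $\Phi(s)$ bounded as $s\downarrow\delta$, contrary to (K1). Thus $\delta<1-\Gamma/2$, and (14) holds as stated. ∎

*Appendix D: The joint limit* — We prove Theorem 3(ii). Note that $\Gamma$ is a fixed multiple of $\ell$. Fix a large $\tau$ and choose
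$$\nu=1-\Gamma/2,\qquad W=e^{-\tau/\Gamma}.$$
Integrating (14) over $x$ gives $\Sigma\le C$, and we have $\Lambda\le C\tau/\ell^2$. Since $\Gamma\log T\to\infty$, Eq. (5) shows that replacing $f$ by $f_W$ changes the rescaled amplitudes by at most $Ce^{-\tau/2}+o(1)$ in mean square. The same bound holds for the corresponding truncation of $Z$, averaged over $x$.

Take $x\in[0,\ell_a]$, and discard also the trajectories with $|p_\gamma|>4\tau/\Gamma$. There are at most $1/W$ shift classes, so by (4) this changes the sums uniformly by $O(\ell^{-1}e^{-\tau/\Gamma})=o(1)$. Call the resulting rescaled sums $\tilde f$ and $\tilde Z$. They have at most $e^{C'/\Gamma}$ terms. Here and below, $C'$ may depend on $\tau$, on the $\varepsilon_j$ and on the order of the moment considered.

Expand a mixed moment of order $n$ of the $\tilde f(t+\Gamma\varepsilon_j)$ and their conjugates. We get at most $e^{C'/\Gamma}$ averages of terms $\psi(x)e^{it\phi(x)}$, with
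$$|\psi|,|\psi'|\le C',\qquad\phi=\sum n_\gamma L_\gamma,\qquad\sum|n_\gamma|\le n .$$
The terms with all $n_\gamma=0$ add up to the same moment of $\tilde Z$, averaged over $x$.

For any other term, write (18) as $\phi'=Q(\xi)/\prod(\xi+e^{p_\gamma})$. The product runs over $n_\gamma\ne0$, and $Q$ is a polynomial of degree at most $n$. For one of these trajectories, $\gamma_1$, (P2) gives
$$|Q(-e^{p_{\gamma_1}})|=2|n_{\gamma_1}|e^{p_{\gamma_1}}\prod_{\gamma\ne\gamma_1}|e^{p_\gamma}-e^{p_{\gamma_1}}|\ge e^{-C'/\Gamma}.$$
Some coefficient of $Q$, and hence $\max_{[1,e]}|Q|$, is thus at least $e^{-C'/\Gamma}$. By Remez's inequality, the part of $[1,e]$ where $|Q|\le T^{-1/2}$ has measure at most $e^{C'/\Gamma}T^{-1/(2n)}$.

Its complement consists of boundedly many intervals on which $\phi'$ is monotone and $|\phi'|\ge e^{-C'/\Gamma}T^{-1/2}$. On each of them, van der Corput's first-derivative test bounds the integral by $e^{C'/\Gamma}T^{-1/2}$. The moments of $\tilde f$ and $\tilde Z$ therefore differ by at most
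$$e^{C'/\Gamma}\,T^{-1/(2n)}\longrightarrow0 .$$

By (14) and Hoeffding's inequality, $\tilde Z$ is uniformly sub-Gaussian. Its subsequential limits are thus determined by their moments, and $\tilde f$ has the same limits along the same subsequences. By part (i), which is uniform in $x$, the untruncated rescaled $Z$ converges to $Y$. Letting $\tau\to\infty$ removes both truncations in mean square and completes the proof. ∎
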